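# Two-Sample Testing of Graphs with Dependent Edges: How Many Graphs Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimality results for comparing two small populations of large graphs in spectral norm assume that the edges are independent. Under that assumption, one graph per population can be enough. Much less is known when the edges are correlated in an unknown way.

We determine the number of graphs needed when only the covariance matrix of the edges is bounded. Suppose there are $n$ vertices, the expected degrees are at most $d$, and the edge probabilities are at most $\rho$. Up to constants and an additive $\log\log n$, detecting a difference of spectral norm $r$ takes
$$1+\frac{d}{r^2}+\frac{\log n}{\log(1+r^2/\rho)}$$
graphs per population. In a sparse regime we also find the leading constant. The upper bound is attained by a polynomial-time test that uses each new batch of graphs to square the noise level. For $\rho=1$, the lower bound holds even with pairwise independent edges.

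## 1 Introduction

A study that compares brain networks or regulatory networks across two conditions usually has many vertices and few subjects. The edges of such networks are rarely independent. They are often obtained by thresholding correlations, or they reflect a latent geometry that changes from one subject to the next. Classical multivariate tests allow for this by estimating the covariance of the edges (Ginestet et al., 2017), which requires a large population.

The theory for small populations has instead been built on independent edges. Tang et al. (2017) and Jin et al. (2024) treat low rank models. Ghoshdastidar et al. (2020) derive minimax rates for inhomogeneous Erdős–Rényi (IER) graphs in the Frobenius and spectral norms, and Chatterjee et al. (2023) and Dan (2026) treat entrywise norms. Ghoshdastidar and von Luxburg (2018) develop practical tests for IER graphs. They name correlation among edges as the obstacle to a general theory for small populations, yet they apply their tests to correlation networks. Dependence has since been examined in simulations (MacDonald et al., 2024) and for inference on one network (Du et al., 2024). To our knowledge, the cost of dependence for spectral two-sample testing has not been determined.

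Let each population contain $m$ graphs with expected degrees at most $d$, and let $r$ be the spectral distance between the two mean adjacency matrices. For IER graphs that are not too sparse, $m\asymp 1+d/r^2$ is necessary and sufficient (Ghoshdastidar et al., 2020). Several general methods remain valid under a bound on the covariance, but each loses something:

- Quadratic statistics (Chen and Qin, 2010) can lose a power of $n$.
- The guarantee of Lugosi and Mendelson (2019) involves the expected norm of a symmetrised sample mean. This can force $m\gtrsim d/r$.
- The guarantee for the matrix estimator of Minsker (2018) requires $m\gtrsim(1+d/r^2)\log n$.
- The noisy power method (Hardt and Price, 2014) uses of order $\log n$ fresh batches when $r\asymp\sqrt d$.

We make three contributions.

1. We prove a lower bound on $m$ (Section 3). One graph per population never suffices, even if the edges are pairwise independent and $r$ is of order $d$.
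2. We give a polynomial-time test that matches the lower bound up to constants and an additive $\log_2\log_2 n$ (Section 4). The logarithm of $n$ no longer multiplies $d/r^2$. For polynomial degrees and $r\asymp\sqrt d$, the requirement drops from order $\log n$ graphs to $\log_2\log_2 n+O(1)$.
3. We give a variant that needs comparably many graphs and keeps its level under arbitrary dependence (Section 5).

We assume throughout that the vertices are aligned across graphs. No low rank, block or latent variable structure is assumed, and the covariance of the edges is never estimated.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The Euclidean and Frobenius inner products are both written $\langle\cdot,\cdot\rangle$. Functions act on symmetric matrices through their eigenvalues. Logarithms are natural unless a base is shown.

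## 2 Problem Statement

Fix $K\ge1$ and $0<\rho\le 1\le d\le n\rho/2$. Let $G$ be a random undirected simple graph on $n$ vertices, with adjacency matrix $A_G$ and population adjacency $P=\mathbb E[A_G]$. We say that its law belongs to $\mathcal G=\mathcal G(n,d,\rho,K)$ if the entries of $P$ are at most $\rho$, its row sums are at most $d$, and
$$\operatorname{Var}\Big(\sum_{i<j}c_{ij}(A_G)_{ij}\Big)\le K\sum_{i<j}c_{ij}^2P_{ij}\qquad\text{for all real }(c_{ij}).\tag{1}$$
Taking $\rho=1$ leaves the edge probabilities unrestricted.

Condition (1) holds with $K=1$ if the edges are pairwise independent. This covers IER graphs, random geometric graphs on a sphere, and symmetric block models whose labels are redrawn for each graph. It also holds if each edge is correlated with at most $K-1$ others. It is preserved when edges are deleted independently with arbitrary probabilities, so all these examples have inhomogeneous versions.

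We observe independent graphs $G_1,\dots,G_m\sim\mu$ and $H_1,\dots,H_m\sim\nu$. The laws $\mu,\nu\in\mathcal G$ are unknown and have population adjacencies $P,Q$. Put $\Delta=P-Q$ and $X_k=A_{G_k}-A_{H_k}$. The hypotheses are
$$\mathcal H_0:\ \Delta=0\qquad\text{against}\qquad\mathcal H_1:\ \|\Delta\|_2\ge r .$$
For a fixed $\alpha\in(0,\frac14]$, we ask:

> *What is the smallest population size $m^\ast$ for which some test has both error probabilities at most $\alpha$, uniformly over $\mathcal G$?*

The answer is expressed through
$$\Lambda=1+\frac d{r^2}+\frac{\log n}{\log(1+r^2/\rho)} .$$

## 3 Testing with too few graphs $(m<m^\ast)$

We begin with what no test can do.

**Theorem 1 (Lower bound on the population size).** *Let $0<r\le d/4$, and assume $K\ge2$ or $\rho=1$. Then $m^\ast\ge\max\{2,\ d/(10r^2)\}$, and*
$$m^\ast\ge\frac{\log(nd/4)}{\log(34r^2/\rho)}\quad\text{if }r^2\ge\rho,\qquad\qquad m^\ast\ge\frac{\rho\log(nd/128)}{4r^2}\quad\text{if }r^2<\rho .$$
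*For $\rho=1$, these bounds hold even if the edges are known to be pairwise independent.*

The proof is in Appendix A. The bounds proportional to $1/r^2$ follow from standard arguments with independent edges. The other two are caused by dependence. A small part of the graph can have uncorrelated edges and yet take only a few configurations. Among many such parts, one will repeat its configuration in all $m$ graphs by chance, and this cannot be told apart from a real difference.

The natural baseline is the spectral statistic studied by Ghoshdastidar et al. (2020) and Ghoshdastidar and von Luxburg (2018),
$$T_{spec}=\frac{\big\|\sum_kX_k\big\|_2}{\sqrt{\max_i\sum_{j,k}(A_{G_k}+A_{H_k})_{ij}}}.$$
It can need far more graphs than Theorem 1 requires.

**Proposition 2 (Limitation of $T_{spec}$).** *Let $\rho=1$, $d\to\infty$, $1\le r\le d/4$ and $m=o(d/r)$. For any test that rejects when $T_{spec}$ exceeds a deterministic threshold, the two worst-case error probabilities sum to at least $1-o(1)$.*

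## 4 Testing small populations of graphs with dependent edges $(m\ge2)$

Under (1), the noise $X_k-\Delta$ may have spectral norm of order $d$. Its action on any *fixed* unit vector, however, has size only $O(\sqrt{Kd})$. Our test builds on this fact.

Call an $n\times n$ matrix $W$ a **$\delta$-mask** if $\|W\|_2\le1$ and every row of $W$ has squared norm at most $\delta$. If $W$ was computed from earlier graphs, the noise in $W^TX_kW$ has size $O(\sqrt{\delta Kd})$ on a fixed unit vector. We form a new mask by filtering out the small eigenvalues of $W^TX_kW$. Each new row is then of one of two kinds:

- It is dominated by signal. It then yields a direction in which $\Delta$ is large.
- It has squared norm of order $\delta\cdot\delta Kd/r^2$.

So each round either finds a useful direction or squares $\delta$.

We use the parameters
$$\theta=\Big(\frac{\alpha}{60}\Big)^2,\quad t^2=\frac{\theta r^2}{1024K},\quad g=\Big\lceil\frac{2d}{t^2}\Big\rceil,\quad y=\frac d{gt^2},\quad h=\Big\lceil\frac\rho{t^2}\Big\rceil,\quad q=\frac{\theta\rho}{ht^2},\tag{2}$$
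so that $y\le\frac12$ and $q\le\theta$. Put $\delta_j=8^{-j}y^{2^j-1}$. Let $J$ be the smallest integer $j\ge0$ with $y^{2^{j+1}}\le d/(n\rho)$. Set
$$\ell=\Big\lceil\frac{\log(2nJ/\alpha)}{\log(1/(5q))}\Big\rceil\ \text{ if }J\ge1,\qquad \ell=0\ \text{ if }J=0.$$
The filter is the even function
$$f(x)=\begin{cases}0,&|x|\le r/4,\\ \sin^2\!\big(\tfrac\pi2(4|x|/r-1)\big),&r/4<|x|<r/2,\\ 1,&|x|\ge r/2.\end{cases}$$
Split the matrices $X_k$ into disjoint batches, and form the following batch averages.

| Average | Batch size | Purpose |
|---|---|---|
| $Y_j$, $0\le j<J$ | $\lceil g2^{-j}\rceil$ | building the masks |
| $Y'$, $Y''$ | $g$ | quadratic statistic and pairing |
| $V_k$, $1\le k\le\ell$ | $h$ | validation |

Starting from $W_0=I$, define
$$B_j=W_j^TY_jW_j,\qquad W_{j+1}=Z_jW_jf(B_j).\tag{3}$$
Here $Z_j$ is the diagonal $0/1$ matrix that deletes the rows of $W_jf(B_j)$ whose squared norm exceeds $\delta_{j+1}$. Thus $W_j$ is always a $\delta_j$-mask.

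Let $\mathcal L$ be the list of all non-zero columns of the matrices $W_jf(B_j)W_j^T$, $0\le j<J$, scaled to unit length. Pair each $b\in\mathcal L$ with $a_b=Y'b/|Y'b|$, where $a_b=0$ if $Y'b=0$. The two test statistics are
$$T_{mask}=\big\langle W_J^TY'W_J,\ W_J^TY''W_J\big\rangle,\qquad T_{list}=\max_{b\in\mathcal L}\#\Big\{k\le\ell:\ a_b^TV_kb\ge\frac r{12}\Big\},$$
where the maximum over an empty list is zero.

> **Proposed Test** `Mask-Spectral`: *Reject $\mathcal H_0$ if $T_{mask}\ge r^2/8$, or if $J\ge1$ and $T_{list}\ge(1-\sqrt q)\ell$.*

**Theorem 3 (Test based on iterated masks).** *For all $\mu,\nu\in\mathcal G$, both error probabilities of `Mask-Spectral` are at most $\alpha$. The number $m_0$ of graphs it uses from each population satisfies*
$$m_0\le 4g+J+h\ell\le C\Lambda+\log_2\log_2(n\rho/d),$$
*where $C$ depends only on $K$ and $\alpha$. If $t^2\ge2d$, then $m_0=J+2+\ell$.*

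Together with Theorem 1, this gives our main result.

**Corollary 4 (Number of graphs needed).** *Fix $\alpha$ and $K$, and assume $K\ge2$ or $\rho=1$. For $n\ge256$ and $0<r\le d/4$,*
$$c\Lambda\ \le\ m^\ast\ \le\ C\Lambda+\log_2\log_2(n\rho/d),$$
*where $c>0$ is an absolute constant. If moreover $d=O(r^2)$, $r^2/\rho\to\infty$ and $\log(r^2/\rho)=o(\log n/\log\log n)$, then*
$$m^\ast=(1+o(1))\,\frac{\log n}{\log(r^2/\rho)} .$$

The additive term is absorbed by $\Lambda$ whenever $r^2\le d/\log\log n$ or $r^2/\rho\le n^{1/\log\log n}$. In particular, $m^\ast\asymp\Lambda$ for every $r\le d/4$ when $\rho=1$ and the degrees are polylogarithmic. Three special cases show the range of the result.

**Small differences.** If $r^2<\rho$, the lower bound of order $\Lambda$ is proved with IER graphs alone. Dependence therefore costs only a constant factor in this range.

**Differences of order $\sqrt d$.** Let $\rho=1$ and $d=(\log n)^a$ with $a>1$, and let $r$ be a large multiple of $\sqrt d$. With independent edges, one graph per population suffices. With pairwise independent edges, the number needed is $(1+o(1))\log n/(a\log\log n)$.

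**Two graphs per population.** If $t^4\ge2nd\rho$, then $J=0$ and $m_0=2$. In this case $T_{mask}$ is twice the numerator of the statistic $T_{fro}$ used by Ghoshdastidar and von Luxburg (2018). For $\rho=1$, Theorem 1 shows that the resulting separation $r\asymp(nd)^{1/4}$ cannot be improved in the range $1\le r\le d/4$.

**Remark 5 (Computational effort).** The test needs $J$ eigendecompositions and $O\big(mn^2+(J+1)(\ell+1)n^3\big)$ further arithmetic operations. It involves no resampling.

Several ingredients have earlier sources. Producing a list and checking it on held-out data is an idea from list-decodable learning (Charikar et al., 2017). The check itself is of median-of-means type. The deletion of heavy rows follows the spirit of Feige and Ofek (2005), and the doubly exponential recursion recalls the layered induction of Azar et al. (1999). For independent entries, Bandeira and van Handel (2016) obtained an analogous passage from a multiplicative to an additive logarithm. We are not aware of an earlier use of iteration (3).

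## 5 Testing without a bound on the dependence ($K$ unknown)

The level of `Mask-Spectral` relies on a correct value of $K$. We now remove this requirement for the null hypothesis $\mu=\nu$.

Keep the parameters (2), but let $J$ be the smallest integer with $y^{2^J-1}\le1/n$, and take
$$\ell=\Big\lceil 8\max\Big\{\log\frac2\alpha,\ \frac{\log(60nJ/\alpha)}{\log(1/(256q))}\Big\}\Big\rceil .$$
For $\varepsilon\in\{\pm1\}^\ell$, let $T_{list}(\varepsilon)$ be the value of $T_{list}$ when each $V_k$ is replaced by $\varepsilon_kV_k$. A negative sign corresponds to swapping the two populations within that batch.

> **Proposed Test** `Mask-Swap`: *Reject if the fraction of sign vectors $\varepsilon$ with $T_{list}(\varepsilon)\ge T_{list}$ is at most $\alpha$.*

**Theorem 6 (Test valid under arbitrary dependence).** *If $\mu=\nu$ is any law on graphs,* `Mask-Swap` *rejects with probability at most $\alpha$. If $\mu,\nu\in\mathcal G$ and $\|\Delta\|_2\ge r$, it rejects with probability at least $1-\alpha$. It uses at most $C\Lambda+\log_2\log_2n$ graphs per population, where $C$ depends only on $K$ and $\alpha$.*

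A wrong choice of $K$, $d$ or $\rho$ can therefore reduce the power of this test, but cannot raise its level above $\alpha$.

## 6 Concluding remarks

A bound on the covariance of the edges is enough for a nearly complete theory of spectral two-sample testing. Dependence can cost an unbounded factor in population size when the difference is large. It costs only a constant factor when the difference is small. The upper bounds use the data only through second moment inequalities, so they also apply to *weighted graphs* that satisfy (4) and (5) below.

Some questions remain open. We do not know whether the *additive double logarithm* is necessary. For $\rho=1$, $d=n^\gamma$ with $0<\gamma<1$, and $r\asymp\sqrt d$, our bounds place $m^\ast$ between a constant and $\log_2\log_2n+O(1)$. We do not claim optimal *dependence on $K$*, which matters for models with vertex-level random effects, where $K$ grows with $d$. Finally, the constants in (2) were chosen for convenience in the proofs, and we have not evaluated the tests numerically.

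## References

A. B. Aleksandrov and V. V. Peller. Operator Lipschitz functions. *Russian Mathematical Surveys*, 71, 2016.

Y. Azar, A. Z. Broder, A. R. Karlin, and E. Upfal. Balanced allocations. *SIAM Journal on Computing*, 29, 1999.

A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44, 2016.

M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *STOC*, 2017.

S. Chatterjee, D. Saha, S. Dan, and B. B. Bhattacharya. Two-sample tests for inhomogeneous random graphs in $L_r$ norm: Optimality and asymptotics. In *AISTATS*, 2023.

S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*, 38, 2010.

S. Dan. Two-sample testing for inhomogeneous random graphs in non-integral $L_r$ norms. arXiv:2609.33968, 2026.

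W. Du, Y. Zhang, and W. Zhou. Optimal nonparametric inference on network effects with dependent edges. arXiv:2401.03072, 2024.

U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures and Algorithms*, 27, 2005.

D. Ghoshdastidar and U. von Luxburg. Practical methods for graph two-sample testing. In *NeurIPS*, 2018. arXiv:1811.12752.

D. Ghoshdastidar, M. Gutzeit, A. Carpentier, and U. von Luxburg. Two-sample hypothesis testing for inhomogeneous random graphs. *Annals of Statistics*, 48, 2020.

C. E. Ginestet, J. Li, P. Balachandran, S. Rosenberg, and E. D. Kolaczyk. Hypothesis testing for network data in functional neuroimaging. *Annals of Applied Statistics*, 11, 2017.

M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. In *NIPS*, 2014.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

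J. Jin, Z. T. Ke, S. Luo, and Y. Ma. Optimal network pairwise comparison. arXiv:2408.06987, 2024.

G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probability Theory and Related Fields*, 175, 2019.

P. W. MacDonald, E. Levina, and J. Zhu. Mesoscale two-sample testing for networks. arXiv:2410.17046, 2024.

S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Annals of Statistics*, 46, 2018.

M. Tang, A. Athreya, D. L. Sussman, V. Lyzinski, Y. Park, and C. E. Priebe. A semiparametric two-sample hypothesis testing problem for random graphs. *Journal of Computational and Graphical Statistics*, 26, 2017.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Appendix

Appendix A contains all proofs. Appendix B lists the steps of the two tests.

## A Proofs for results

### A.1 Proof of Theorem 1

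We use the second moment method (Ingster and Suslina, 2003). Suppose a test has both errors at most $\frac14$. Then any null law and any mixture of alternatives are at total variation distance at least $\frac12$. Since this distance is at most $\frac12\sqrt{\chi^2}$, their $\chi^2$ divergence is at least $1$. In each construction below, the graphs $H_k$ have the same law under both hypotheses and can be ignored.

Let $D$ be the largest power of two not exceeding $d/\rho$. Let $s\ge1$ be the smallest power of two that is at least $2r/\rho$. Since $2r/\rho\le d/(2\rho)<D$, we have $s\le D$. Also $s\le\max\{1,4r/\rho\}$.

Place $\lfloor n/(2D)\rfloor\ge n/(4D)$ vertex-disjoint complete bipartite graphs with sides of size $D$. Cut each into $s\times s$ blocks of edges, which we call *cells*. The number of cells is
$$L\ge\frac{nD}{4s^2}\ge\frac{nd}{8\rho s^2}.$$
All our laws use only these edges, each with probability at most $\rho$. Hence the expected degrees are at most $D\rho\le d$.

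**Dependent edges.** Let $u_1,\dots,u_s$ be the rows of a Hadamard matrix of order $s$, written as column vectors. The $s^2$ sign matrices $u_au_b^T$ are mutually orthogonal, and each has spectral and Frobenius norm $s$. Choose $w=\lceil\rho s^2\rceil$ of them, and let $\Xi$ consist of these and their negatives.

Under the null law $\mu_0$, each cell independently draws a uniform pattern $\xi\in\Xi$. Given the patterns, each edge $e$ appears independently with probability $\rho(1+\xi_e)/2$. Thus $P_e=\rho/2$. For coefficients $c$ on one cell, the law of total variance and Bessel's inequality give
$$\operatorname{Var}\Big(\sum_ec_e(A_G)_e\Big)\le\sum_ec_e^2P_e+\frac{\rho^2s^2}{4w}\sum_ec_e^2\le\frac32\sum_ec_e^2P_e .$$
The cells are independent, so (1) holds with $K=2$. If $\rho=1$, then $w=s^2$ and the chosen matrices form an orthogonal basis. The edges are then pairwise independent, and (1) holds with $K=1$.

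For the alternative, choose a cell and a pattern uniformly at random. Use that pattern on that cell in every $G_k$, and leave the other cells as before. Each law obtained in this way lies in $\mathcal G$, has pairwise independent edges if $\rho=1$, and satisfies $\|\Delta\|_2=\rho s/2\ge r$.

Revealing all the patterns can only increase the divergence. The likelihood ratio then becomes
$$\frac1L\sum_{\text{cells}}(2w)^{m-1}\,\mathbf 1\{\text{all $m$ patterns of the cell agree}\}.$$
Under $\mu_0$, the summands are independent with mean one. Therefore
$$\chi^2\le\frac{(2w)^{m-1}-1}{L}.$$
The condition $\chi^2\ge1$ forces $m\ge2$. Since $L\ge nd/(8w)$, it also forces $(2w)^m\ge nd/4$. If $r^2\ge\rho$, then $s\le4r/\rho$, so $2w\le34r^2/\rho$. This proves the first displayed bound of the theorem.

**Independent edges, one cell.** Let $r^2<\rho$. Under the null, let all edges of all cells be independent with probability $p=\rho/2$. Under the alternative, raise the probabilities on a uniformly chosen cell by $r/s\le\rho/2$, so that $\|\Delta\|_2=r$. Since $p(1-p)\ge\rho/4$,
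$$\chi^2\le\frac1L\Big(1+\frac{r^2}{s^2p(1-p)}\Big)^{ms^2}\le\frac{e^{4mr^2/\rho}}L .$$
Here $\rho s^2\le16$, so $L\ge nd/128$. This proves the second displayed bound.

**Independent edges, rank one difference.** Keep the preceding null law, now for any $r\le d/4$. On one of the $D\times D$ bipartite graphs, add $(r/D)xz^T$ to the probabilities, where $x,z$ are independent and uniform on $\{\pm1\}^D$. Again $\|\Delta\|_2=r$.

Put $\kappa=mr^2/(D^2p(1-p))$, and let $U,U'$ be independent sums of $D$ random signs. If $\kappa D<1$, then
$$1+\chi^2\le\mathbb E e^{\kappa UU'}\le\mathbb E e^{\kappa^2DU^2/2}\le(1-\kappa^2D^2)^{-1/2}.$$
Hence $\chi^2\ge1$ requires $\kappa D\ge\sqrt3/2$. Since $\kappa D\le8mr^2/d$, we obtain $m\ge d/(10r^2)$. ∎

### A.2 Proof of Proposition 2

Use a single $D\times D$ cell, with $D$ as above. Under the null, let both populations have the Hadamard law on this cell. The non-zero block of $\sum_kX_k$ is half a sum of $2m$ matrices of the form $\pm u_au_b^T$.

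With probability at least $1-2m/D^2$, the first index pair $(a,b)$ is not repeated. Multiplying the block by $u_a^T$ and $u_b$ then shows that its spectral norm is at least $D/2$. The denominator of $T_{spec}$ is at most $\sqrt{2mD}$. So $T_{spec}\ge\sqrt{D/(8m)}$ with probability $1-o(1)$.

Under the alternative, take independent edges with probabilities $\frac12+r/D$ and $\frac12$ on the cell. A $D\times D$ matrix with independent centred entries of sub-Gaussian norm $O(\sqrt m)$ has spectral norm $O(\sqrt{mD})$ with probability $1-o(1)$ (Vershynin, 2018, Theorem 4.4.5). The denominator is at least $\sqrt{mD/2}$ with probability $1-o(1)$. On these events,
$$T_{spec}\le r\sqrt{2m/D}+O(1)=o\big(\sqrt{D/m}\big).$$
The statistic is thus smaller under this alternative than under this null, with probability tending to one. ∎

### A.3 Proof of Theorem 3

Put $S=2K(P+Q)$. Its row sums are at most $4Kd$, and its entries are at most $4K\rho$. Apply (1) to both populations and use $(u+v)^2\le2u^2+2v^2$. For every real $n\times n$ matrix $N$, this gives
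$$\operatorname{Var}\langle N,X_k\rangle\le\sum_{i,j}S_{ij}N_{ij}^2,\tag{4}$$
and in particular
$$\operatorname{Var}\langle N,X_k\rangle\le4K\rho\|N\|_F^2.\tag{5}$$

**Lemma 7 (Noise under a mask).** *Let $W$ be a fixed $\delta$-mask, let $Y$ be an average of $s$ of the $X_k$, and put $E=W^T(Y-\Delta)W$. For every fixed vector $v$,*
$$\mathbb E|Ev|^2\le\frac{4Kd\,\delta}{s}|v|^2,\qquad\qquad\mathbb E\|E\|_F^2\le\frac{4Knd\,\delta^2}{s}.$$

*Proof.* Apply (4) with $N=(We_c)(Wv)^T$, where $e_c$ is a standard basis vector, and sum over $c$:
$$\mathbb E|Ev|^2\le\frac1s\sum_{i,j}S_{ij}\Big(\sum_cW_{ic}^2\Big)(Wv)_j^2\le\frac{4Kd\,\delta}s|Wv|^2 .$$
The first claim follows from $\|W\|_2\le1$. For the second, sum over $v=e_1,\dots,e_n$ and use $\|W\|_F^2\le n\delta$. ∎

The next lemma uses the standard Fourier method for operator Lipschitz estimates (Aleksandrov and Peller, 2016). It needs no bound on $\|E\|_2$.

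**Lemma 8 (Stability of the filter).** *Let $M$ be a fixed real symmetric matrix. Let $E$ be a random real symmetric matrix with $\mathbb E|Ev|^2\le\sigma^2|v|^2$ for every fixed real $v$. Then, for every fixed $v$,*
$$\mathbb E\big|\big(f(M+E)-f(M)\big)v\big|^2\le\frac{256\sigma^2}{r^2}|v|^2 .$$

*Proof.* Write $f(x)=1-\phi(4x/r)$. The function $\phi$ is $C^1$, piecewise smooth and compactly supported, with $\int(\phi')^2=\pi^2/4$ and $\int(\phi'')^2=\pi^4/4$. Write $\phi(x)=\int e^{iux}\psi(u)\,du$. By the Cauchy–Schwarz inequality and Plancherel's identity,
$$\Big(\int|u\psi(u)|\,du\Big)^2\le\pi\int(u^2+u^4)|\psi(u)|^2du=\frac{\pi^2+\pi^4}8<16 .$$

The hypothesis on $E$ extends to complex vectors by separating real and imaginary parts. Duhamel's formula reads
$$\big(e^{iu(M+E)}-e^{iuM}\big)v=i\int_0^ue^{i(u-u')(M+E)}\,E\,e^{iu'M}v\,du' .$$
The left factor in the integrand is unitary, and $e^{iu'M}v$ is a fixed vector of length $|v|$. By Minkowski's inequality, the expression has $L^2$ norm at most $|u|\sigma|v|$. Replace $u$ by $4u/r$ and integrate against $|\psi(u)|$. ∎

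Let $M_j=W_j^T\Delta W_j$ and $R=\|\Delta\|_2$. The following lemma is the main step. It holds for any number of rounds $J\ge0$.

**Lemma 9 (A difference is found or survives).** *Suppose $R\ge r$. With probability at least $1-56\sqrt\theta-128\theta$, one of the following holds:*

*(i) some $b\in\mathcal L$ satisfies $|\Delta b|\ge r/5$;*

*(ii) $\|M_J\|_2\ge R/2$.*

*Proof.* Let $\mathbb E_j$ and $\mathbb P_j$ denote conditioning on $Y_0,\dots,Y_{j-1}$, which determine $W_j$ and $M_j$. Lemmas 7 and 8, together with (2), give
$$\mathbb E_j\big|\big(f(B_j)-f(M_j)\big)v\big|^2\le\theta y\,2^j\delta_j|v|^2\le\theta4^{-j}|v|^2\tag{6}$$
for every vector $v$ determined by $Y_0,\dots,Y_{j-1}$.

Within round $j$, put
$$w_i=W_j^Te_i,\qquad z_i=f(B_j)w_i,\qquad\bar z_i=f(M_j)w_i .$$
Then $z_i^T$ is row $i$ of $W_jf(B_j)$, and $W_jz_i$ is column $i$ of $W_jf(B_j)W_j^T$. We have $|w_i|^2\le\delta_j$ and $\delta_{j+1}=8^{j-1}y\,\delta_j^2$. The first inequality in (6) therefore yields
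$$\mathbb E_j|z_i-\bar z_i|^2\le8\theta\,4^{-j}\delta_{j+1}.\tag{7}$$
Call round $j$ *revealing* if $|\bar z_i|\ge\frac12\sqrt{\delta_{j+1}}$ for some $i$. This property is determined before $Y_j$ is seen.

**A revealing round.** Take the first such $i$. By (7) and Markov's inequality, $|z_i-\bar z_i|\le\frac12|\bar z_i|$ with conditional probability at least $1-128\theta$. On this event, the angle between $z_i$ and $\bar z_i$ is at most $\pi/6$.

The vector $\bar z_i$ lies in the span of the eigenvectors of $M_j$ whose eigenvalues have modulus at least $r/4$. The projection of $z_i$ onto that span thus has length at least $\frac{\sqrt3}2|z_i|$. Hence
$$|\Delta W_jz_i|\ge|M_jz_i|\ge\frac{\sqrt3}8r|z_i|\ge\frac r5|z_i|>0 .$$
In particular $W_jz_i\neq0$. Since $|W_jz_i|\le|z_i|$, the vector $b=W_jz_i/|W_jz_i|\in\mathcal L$ satisfies (i).

**A round that is not revealing.** Row $i$ is now deleted only if $|z_i-\bar z_i|>\frac12\sqrt{\delta_{j+1}}$. By (7),
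$$\mathbb P_j(\text{row $i$ is deleted})\le32\theta\,4^{-j}\qquad\text{for every }i.\tag{8}$$
Suppose also that $\|M_j\|_2\ge R/2$. Let $x$ be a unit eigenvector of $M_j$ whose eigenvalue has the largest modulus. Then $f(M_j)x=x$, and so
$$W_{j+1}x-W_jx=Z_jW_j\big(f(B_j)-f(M_j)\big)x-(I-Z_j)W_jx .$$
The vector $W_jx$ is fixed under $\mathbb E_j$ and has length at most one. So (8) gives $\mathbb E_j|(I-Z_j)W_jx|^2\le32\theta4^{-j}$. Combining this with (6),
$$\mathbb E_j|W_{j+1}x-W_jx|\le(1+\sqrt{32})\sqrt\theta\,2^{-j}\le7\sqrt\theta\,2^{-j}.$$
Both masks are contractions, so $|x^TM_{j+1}x-x^TM_jx|\le2R\,|W_{j+1}x-W_jx|$. It follows that
$$\mathbb E_j\big(\|M_j\|_2-\|M_{j+1}\|_2\big)_+\le14R\sqrt\theta\,2^{-j}.\tag{9}$$

**Combining the rounds.** Let $\tau$ be the first $j<J$ such that round $j$ is revealing or $\|M_j\|_2<R/2$. Put $\tau=J$ if there is no such $j$. The events $\{\tau>j\}$ and $\{\tau=j\}$ are determined by $Y_0,\dots,Y_{j-1}$, and (9) applies on $\{\tau>j\}$. Since $M_0=\Delta$, summing over $j$ gives
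$$\mathbb E\big(R-\|M_\tau\|_2\big)_+\le28R\sqrt\theta .$$
Thus $\|M_\tau\|_2\ge R/2$ with probability at least $1-56\sqrt\theta$. On this event, either $\tau=J$ and (ii) holds, or round $\tau$ is revealing. The probability that round $\tau$ is revealing while (i) fails is at most $128\theta$. ∎

**The statistic $T_{mask}$.** Condition on $Y_0,\dots,Y_{J-1}$. Let $\Gamma$ be the covariance operator of $W_J^TX_kW_J$ for a fresh $X_k$. By (5), $\|\Gamma\|_2\le4K\rho$. By Lemma 7, $\operatorname{tr}\Gamma\le4Knd\,\delta_J^2$.

The statistic $T_{mask}$ has conditional mean $\eta=\|M_J\|_F^2$. Its conditional variance is
$$\frac{\operatorname{tr}\Gamma^2}{g^2}+\frac{2\langle M_J,\Gamma M_J\rangle}g\le\frac{16K^2\rho nd\,\delta_J^2}{g^2}+\frac{8K\rho\,\eta}g\le\frac{\theta^2r^4}{2^{16}}+\frac{\theta r^2\eta}{2^8}.$$
The last step uses $Kd/g=\theta r^2y/1024$, $\rho\le d$, $y\le\frac12$ and $(y\delta_J)^2\le y^{2^{J+1}}\le d/(n\rho)$. By Chebyshev's inequality, the conditional probabilities satisfy
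$$\mathbb P\Big(T_{mask}\ge\frac{r^2}8\Big)\le\theta\ \text{ if }\eta=0,\qquad\mathbb P\Big(T_{mask}<\frac{r^2}8\Big)\le\theta\ \text{ if }\eta\ge\frac{r^2}4.\tag{10}$$

**The statistic $T_{list}$.** Condition also on $Y'$. This fixes at most $nJ$ pairs $(a_b,b)$. Call batch $k$ *noisy for $b$* if $|a_b^T(V_k-\Delta)b|\ge r/12$. For each $b$, these events are independent over $k$. By (5), each has probability at most
$$\frac{576K\rho}{hr^2}\le q.\tag{11}$$

**Type-I error.** If $\Delta=0$, only noisy batches are counted in $T_{list}$. For $J\ge1$, a union bound gives
$$\mathbb P\big(T_{list}\ge(1-\sqrt q)\ell\big)\le nJ\,2^\ell q^{(1-\sqrt q)\ell}\le nJ(5q)^\ell\le\frac\alpha2,$$
where we used $q^{-\sqrt q}\le e^{2/e}<\frac52$. With (10), the error is at most $\alpha/2+\theta\le\alpha$.

**Type-II error.** In case (ii) of Lemma 9, we have $\eta\ge r^2/4$. By (10), the test then fails with conditional probability at most $\theta$.

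In case (i), fix $b\in\mathcal L$ with $|\Delta b|\ge r/5$ before $Y'$ is seen. Lemma 7 with $W=I$ gives
$$\mathbb P\Big(|Y'b-\Delta b|>\tfrac12|\Delta b|\Big)\le\frac{400Kd}{gr^2}\le\theta .$$
Outside this event,
$$a_b^T\Delta b\ge\frac{\sqrt3}2|\Delta b|\ge\frac r6.\tag{12}$$
Every batch that is not noisy for $b$ is then counted. By (11) and Markov's inequality, the probability that more than $\sqrt q\,\ell$ batches are noisy for $b$ is at most $\sqrt q\le\sqrt\theta$. The total error is at most
$$57\sqrt\theta+129\theta\le60\sqrt\theta=\alpha .$$

**Population size.** The batches contain at most $(2g+J)+2g+h\ell$ graphs from each population. If $t^2\ge2d$, every batch has size one, so $m_0=J+2+\ell$.

If $J\ge1$, its minimality gives $2^J\log(1/y)<\log(n\rho/d)$. Since $y\le\frac12$ and $n\rho/d\ge2$, we have $J\le\log_2\log_2(n\rho/d)$ in all cases.

If $t^2\ge\rho$, then $h=1$ and $1/(5q)\ge1+t^2/\rho$. If $t^2<\rho$, then $h\le2/\log(1+t^2/\rho)$ and $1/(5q)\ge e$. In both cases,
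$$h\ell\le C\Big(1+\frac{\log n}{\log(1+t^2/\rho)}\Big).$$
Finally, $t^2/r^2\le1$ depends only on $K$ and $\alpha$. By concavity, $\log(1+t^2/\rho)\ge(t^2/r^2)\log(1+r^2/\rho)$. Hence $4g+h\ell\le C\Lambda$. ∎

### A.4 Proof of Corollary 4

The upper bound is Theorem 3. For $n\ge256$, both $\log(nd/4)$ and $\log(nd/128)$ are at least $\frac18\log n$. Also, $\log(34x)\le6\log(1+x)$ for $x\ge1$, and $x\le2\log(1+x)$ for $0<x<1$. Theorem 1 therefore gives $m^\ast\ge c\Lambda$.

Under the additional assumptions, put $m_1=\log n/\log(r^2/\rho)$. Then $\log\log n=o(m_1)$, and Theorem 1 gives $m^\ast\ge(1-o(1))m_1$. In Theorem 3, we have $g=O(1)$, $J=o(m_1)$, and $h=1$ for large $n$. Moreover $\log(1/(5q))=(1+o(1))\log(r^2/\rho)$, so $\ell\le(1+o(1))m_1$. ∎

### A.5 Proof of Theorem 6

Suppose $\mu=\nu$. The matrices $V_k$ are then independent, each has the same law as its negative, and they are independent of the pairs $(a_b,b)$. Conditionally on these pairs and on the $V_k$ up to sign, $T_{list}$ is distributed as $T_{list}(\varepsilon)$ for a uniform $\varepsilon$. The test therefore has level $\alpha$.

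Now suppose $\mu,\nu\in\mathcal G$ and $R=\|\Delta\|_2\ge r$. With the new choice of $J$,
$$\|M_J\|_2\le R\|W_J\|_F^2\le Rn\delta_J\le R/8 ,$$
so case (ii) of Lemma 9 cannot occur. As in Appendix A.3, some pair satisfies (12) with probability at least $1-56\sqrt\theta-129\theta$.

By (11), the probability that some $b\in\mathcal L$ has at least $\ell/8$ noisy batches is at most
$$nJ\,2^\ell q^{\ell/8}=nJ(256q)^{\ell/8}\le\frac\alpha{60}=\sqrt\theta .$$
These exceptional events have total probability at most $\alpha$. Outside them, $T_{list}>7\ell/8$.

Consider any $b\in\mathcal L$ and any $\varepsilon$. If $\varepsilon_k\,a_b^T\Delta b\le0$, then batch $k$ is counted for $b$ in $T_{list}(\varepsilon)$ only if it is noisy. Let $N_+$ and $N_-$ be the numbers of positive and negative entries of $\varepsilon$. Outside the exceptional events,
$$T_{list}(\varepsilon)\le\max\{N_+,N_-\}+\ell/8 .$$
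So $T_{list}(\varepsilon)\ge T_{list}$ requires $\max\{N_+,N_-\}>3\ell/4$. By Hoeffding's inequality, this holds for a fraction at most $2e^{-\ell/8}\le\alpha$ of the sign vectors. Hence the test rejects.

The population size is bounded as in Appendix A.3, using $J\le\log_2\log_2n+2$ and $1/(256q)\ge14\max\{1,t^2/\rho\}$. ∎

## B Detailed description of tests

Both tests take as input the two populations and the values $r,d,\rho,K,\alpha$.

**Test `Mask-Spectral`**

1. Compute the parameters and batch averages of Section 4. Set $W_0=I$ and $\mathcal L=\emptyset$.
2. For $j=0,\dots,J-1$:
   - compute $F=W_jf(W_j^TY_jW_j)$;
   - add the normalised non-zero columns of $FW_j^T$ to $\mathcal L$;
   - obtain $W_{j+1}$ from $F$ by setting to zero each row of squared norm above $\delta_{j+1}$.
3. Compute $a_b$ for each $b\in\mathcal L$, and then $T_{mask}$ and $T_{list}$.
4. Reject if $T_{mask}\ge r^2/8$, or if $J\ge1$ and $T_{list}\ge(1-\sqrt q)\ell$.

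**Test `Mask-Swap`**

1. Carry out steps 1 and 2 above, with $J$ and $\ell$ as in Section 5.
2. Compute the numbers $a_b^TV_kb$ for all $b\in\mathcal L$ and $k\le\ell$.
3. Set $\text{p-value}=2^{-\ell}\,\#\{\varepsilon:\ T_{list}(\varepsilon)\ge T_{list}\}$. For fixed $\alpha$ we have $\ell=O(\log n)$, so this takes polynomial time.
4. Reject if the p-value is at most $\alpha$.
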